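\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sY}{\mathsf{Y}}

\begin{document}
\title{Solvable and unsolvable families of discrete-time $GI^{X}/G^{Y}/1$
queues with early arrival system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The $GI^X/Geo^Y/1$ queue under the early arrival
system (EAS) was solved explicitly in \cite{GBM}. We ask how far explicit
solutions extend when the service time is general as well. The queue is assumed
stable, with light-tailed arriving batches and service times, and each service
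removes customers up to its capacity when it ends. Call the degree of a
probability generating function (pgf) its order, which is infinite if the pgf is
not rational. Consider the family of all queues with algebraic pgfs whose four
orders obey given upper bounds. We prove that the pre-arrival queue-length pgf
can be expressed throughout the family by finitely many quadratures, algebraic
operations and Cauchy integrals if and only if the bounds force either one of the
four distributions to be geometric, or one time distribution and one batch-size
distribution to be rational. Every other family contains a queue whose pgf has no
such expression and satisfies no algebraic differential equation. With a fixed
batch size $b$ and a fixed capacity $c$, a closed form exists for all algebraic
inter-arrival and service pgfs exactly when one of $b,c$ divides the other.
Unsolvable continuous-time queues are also exhibited.

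\section{Introduction}

A single-server bulk queue is specified by four distributions: those of the
inter-arrival time, the arriving batch size, the service time and the serving
capacity. When there are no batches, Pollaczek \cite{Pol} expressed the
waiting-time transform by one Cauchy integral. Much of the work on bulk queues
has looked for formulas of the same kind. Keilson \cite{Kei} treated such queues
as Hilbert boundary value problems. For exponential service, Dukhovny \cite{Duk}
and Economou and Fakinos \cite{EF} obtained the queue-length pgf of $GI^X/M^Y/1$
models. Gupta, Barbhuiya and Maity \cite{GBM} solved the discrete-time
$GI^X/Geo^Y/1$ queue with EAS and bounded arriving batches by means of the roots
of a characteristic equation. For the discrete-time $GI^X/G^Y/1$ queue, Alfa and
He \cite{AH} gave an algorithmic analysis.

Each of these formulas requires some distribution to be special. One would like
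to know whether this is a weakness of the methods or a property of the queue. We
show that it is a property of the queue, and we locate the boundary in terms of
the orders of the four pgfs. We know of no earlier impossibility theorem for bulk
queues.

Under the assumptions of section \ref{model}, where ``closed form'' is defined,
the contributions are the following.
(\emph{i}) We solve the queue explicitly when one distribution is geometric, or
when one time distribution and one batch-size distribution are rational
(Theorem \ref{pos}). Several of these cases are classical.
(\emph{ii}) For \emph{every} pair of rational, non-geometric time distributions
without a common period, we prove that the queue-length pgf has no closed form
when the batch-size pgfs are branched only outside the unit disc and have enough
branches. For suitable negative binomial batches it also satisfies no algebraic
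differential equation (Theorem \ref{neg}). This is the main part of the paper.
(\emph{iii}) Using a duality that exchanges times with batch sizes, we deduce
that the cases in (\emph{i}) are the only solvable families of queues with
algebraic pgfs that are defined by bounds on the orders (Theorem \ref{class}).
(\emph{iv}) We obtain impossibility results in continuous time, covering Erlang
times with suitable negative binomial batches, and bounded batches with suitable
gamma times (Theorem \ref{cont}).

Several tools come from elsewhere. Monodromy as an obstruction to solvability by
quadratures is the subject of Khovanskii's theory \cite{Kho}. The continuation of
Wiener--Hopf solutions by products of branches of the kernel is due to Hurd
\cite{Hurd} and to Shanin and Doubravsky \cite{SD}, who used it to test for
commutative factorization. Kernels that are functions of a rational matrix were
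factorized by Daniele \cite{Dan} and Moiseyev \cite{Moi}; see also \cite{Ant}.
Our duality extends the correspondence between a queue and a store in \cite{DMO}.
Differential transcendence has been proved by other means for walks in the
quarter plane \cite{DHRS}.

The paper is arranged as follows. Section \ref{model} describes the model and
section \ref{analysis} contains the analysis. Special cases are taken up in
section \ref{special} and the continuous-time queue in section \ref{ctime}.
Section \ref{num} gives numerical instances and is followed by the conclusion.

\section{Model description}\label{model}

The inter-arrival times $A$, arriving batch sizes $X$, service times $S$ and
capacities $Y$ form four independent i.i.d.\ sequences of positive integers with
finite means. Their pgfs are $A(z)$, $G(z)$, $S(z)$ and $Y(z)$. Under EAS,
departures occur at $n-$ and arrivals at $n+$, where $n$ is a slot boundary. The
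server works whenever customers are present. A service begun at $n+$ ends at
$(n+S)-$ and then removes the $Y$ oldest customers, or all of them if there are
fewer. Thus an arrival may join a service that has spare capacity. For geometric
$S$ this is the process described by the balance equations of \cite{GBM}. We
always assume that
\[
\rho=\frac{\E X\,\E S}{\E A\,\E Y}<1,\qquad
G(z)\text{ and }S(z)\text{ have radius of convergence greater than }1 .
\]

Steady-state distributions are understood as long-run proportions. Let $Q(z)$ and
$\bar Q(z)$ be the pgfs of the number in the system at pre-arrival epochs and at
arbitrary slot boundaries. Let $W(w)$ be the pgf of the time that the oldest
customer has waited when a service begins.

The \emph{order} of a pgf is its degree as a rational function, and is $\infty$
if the pgf is not rational. Order $1$ means geometric, the constant $1$ included.
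A phase-type distribution with $n$ phases has order at most $n$.

An analytic function is of \emph{closed form} if it is obtained from the
constants and the variable by finitely many of the following operations:
\begin{itemize}\itemsep0pt
\item[(C1)] division, and substitution into an entire function of any number of
variables;
\item[(C2)] composition and analytic continuation;
\item[(C3)] differentiation and indefinite integration;
\item[(C4)] solution of a polynomial equation of any degree;
\item[(C5)] the Cauchy integral $f\mapsto\int_\gamma f(\zeta)(\zeta-z)^{-1}d\zeta$
over a smooth simple arc, where $f$ is integrable on $\gamma$ and holomorphic at
its interior points.
\end{itemize}
The constants are arbitrary, so they may be roots of transcendental equations.
For input of closed form, the class contains Pollaczek's formula and all
solutions by the roots method. In our positive results (C1) is needed only for
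arithmetic and the exponential.

A function is \emph{differentially algebraic} if it satisfies a non-trivial
polynomial equation $\mathcal E(z,f,f',\dots,f^{(r)})=0$. Such functions form a
field closed under composition. They include the algebraic, hypergeometric,
elliptic and Painlev\'e functions.

\section{Analysis of the model}\label{analysis}

Let a busy period start at time $0$, and let $\sA_i,\sX_i,\sS_j,\sY_j$ be the
partial sums of the four sequences. While the busy period lasts, batch $i+1$
arrives at $\sA_i+$ and service $j$ ends at $\sS_j-$. That service empties the
system exactly when $\sX_i\le\sY_j$ for the least $i$ with $\sS_j\le\sA_i$. Hence
the numbers $(i^*,j^*)$ of batches and services in the busy period form the
coordinatewise least pair of positive integers with
\begin{equation}\label{close}
\sX_i\le\sY_j,\qquad \sS_j\le\sA_i .
\end{equation}
For $0\le i<i^*$ let $N_i$ be the number of customers found by batch $i+1$. For
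$0\le j<j^*$ let $W_j$ be the wait of the oldest customer at the start of service
$j+1$. Then
\begin{equation}\label{NW}
N_i=\sX_i-\sY_j\ \text{ if }\ \sS_j\le\sA_i<\sS_{j+1},\qquad
W_j=\sS_j-\sA_i\ \text{ if }\ \sX_i\le\sY_j<\sX_{i+1}.
\end{equation}
Define the \emph{dual queue} by replacing $(A,X,S,Y)$ with $(Y,S,X,A)$. It
satisfies the same assumptions. By (\ref{close}) and (\ref{NW}), this replacement
exchanges $i^*$ with $j^*$ and the sequence $(N_i)$ with $(W_j)$.

Choose $\theta,\tau>1$, inside the discs of convergence of $G$ and $S$, such that
\begin{equation}\label{tilt}
G(\theta)A(1/\tau)<1,\qquad Y(1/\theta)S(\tau)<1 .
\end{equation}
One may take $\theta=e^\epsilon$ and $\tau=e^{c\epsilon}$ with
$\E X/\E A<c<\E Y/\E S$ and $\epsilon$ small. Give a series $\sum c_{nr}z^nw^r$
the norm $\sum|c_{nr}|\theta^n\tau^r$, and let $[\,\cdot\,]_+$ keep its positive
powers of $z$. Throughout we write
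\[
g=G(z),\quad y=Y(1/z),\quad
\Delta_+=\{|z|\le\theta\},\quad \Delta_-=\{|z|\ge\theta\}\cup\{\infty\}.
\]
Let $V_i\ge1$ be the remaining service time at time $\sA_i$. Let $N_j'$ be the
number present, and $R_j\ge0$ the time to the next arrival, at time $\sS_j$. Put
\[
P(z,w)=\E\sum_{i<i^*}z^{N_i}w^{V_i},\qquad
D(z,w)=\E\sum_{j<j^*}z^{N'_j}w^{-R_j}.
\]
Every term has the form $z^{\sX_i-\sY_j}w^{\sS_{j'}-\sA_i}$ with
$j'\in\{j,j+1\}$, so both series have finite norm by (\ref{tilt}). In particular
$\E i^*<\infty$ and, dually, $\E j^*<\infty$. The renewal reward theorem gives
\begin{equation}\label{dual}
Q(z)=\frac{P(z,1)}{P(1,1)},\qquad W=Q^{\rm dual},\qquad Q=W^{\rm dual}.
\end{equation}

The passage of one slot acts on the remaining service time, and on the remaining
inter-arrival time, by the linear operators
\[
Bw^r=\begin{cases}w^{r-1},&r\ge2,\\ yS(w),&r=1,\end{cases}\qquad
\tilde Bw^{-r}=\begin{cases}w^{1-r},&r\ge1,\\ g\,wA(1/w),&r=0.\end{cases}
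\]
Between arrivals the content can only decrease. If we allow it to become
negative, the busy period survives until the next arrival exactly when the
content is then positive. Relating successive arrivals, and likewise successive
service initiations, we obtain the governing equations
\begin{align}
P&=S(w)+[\,gA(B)P\,]_+,\label{eqP}\\
D&=1+[\,yS(\tilde B)D\,]_+.\label{eqD}
\end{align}
By (\ref{tilt}), $\|B\|\le1/\tau$ and $\|\tilde B\|\le\tau$. So $gA(B)$ and
$yS(\tilde B)$ are strict contractions, and each equation has a unique solution
of finite norm.

We need three further relations. During a service, record the monomial whose
$z$-exponent is the content and whose $w$-exponent is the completion time minus
the time of the next arrival. Each arrival multiplies it by an independent factor
$z^Xw^{-A}$. The changes telescope over each service, and summing them over the
busy period gives
\begin{equation}\label{PD}
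\bigl(1-gA(1/w)\bigr)P=S(w)D-S(\tilde B)D .
\end{equation}
Next, put $\bar A(t)=\sum_{n\ge1}\Pr(A\ge n)t^n$. A busy cycle has mean length
$\E A\cdot P(1,1)$. Summing over the slot boundaries that follow each arrival, we
get
\begin{equation}\label{arb}
\bar Q(z)=\bar Q(0)+\frac{[\,g\bar A(B)P\,]_+\big|_{w=1}}{\E A\cdot P(1,1)} .
\end{equation}
Finally, a customer of batch $i+1$ who is preceded by $l$ members of that batch
has $N_i+l$ customers ahead. This customer is the oldest one removed by the
$(r+1)$th completion after arrival exactly when the first $r$ of these capacities
sum to $N_i+l$. The sojourn time is then $V_i$ plus $r$ service times. On the
other hand, the oldest customer of service $j+1$ has sojourn time $W_j$ plus an
independent service time. Counting these customers in both ways gives
\begin{equation}\label{wait}
\E j^*\cdot S(w)W(w)=\frac1{2\pi i}\oint_{|z|=\theta}
\frac{1-g}{1-z}\;\frac{P(z,w)}{1-yS(w)}\;\frac{dz}z,\qquad |w|\le\tau .
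\end{equation}

\subsection{Steady-state distributions in the solvable cases}\label{solv}

Write $B=T+y\,uv$. Here $T$ is the shift $w^r\mapsto w^{r-1}$ with $Tw=0$, the
vector $u$ is $S(w)$, and the functional $v$ takes the coefficient of $w$. For a
series $f(w)$ without constant term,
\begin{equation}\label{eval}
v(t-T)^{-1}f=f(1/t).
\end{equation}
If $S$ has finite order $m$, the span $\V$ of the vectors $T^nu$ has dimension
$m$, by Kronecker's theorem on Hankel matrices. It is invariant under $B$, so
iteration of (\ref{eqP}) shows that $P$ is a $\V$-valued function of $z$.
Similarly, if $A$ is rational, then $D$ takes values in the finite-dimensional
space spanned by $1$ and the shifts of $wA(1/w)$.

In either case we have a matrix $F(z)$, equal to $gA(B)$ or $yS(\tilde B)$, and an
unknown vector $U(z)$, equal to $P$ or $D$. The governing equation says that
\begin{equation}\label{WH}
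U\text{ is holomorphic on }\Delta_+,\quad
\Psi=(I-F)U\text{ is holomorphic on }\Delta_-,\quad U(0)\text{ is given}.
\end{equation}
Holomorphy on the circle itself holds because $\theta$ may be varied slightly.

Suppose that $I-F=M_-M_+$ with $M_\pm$ meromorphic on $\Delta_\pm$. Then
$R=M_+U=M_-^{-1}\Psi$ is rational, with poles bounded by those of $M_+$ and
$M_-^{-1}$, and
\begin{equation}\label{sol}
U=M_+^{-1}R .
\end{equation}
Conditions (\ref{WH}) become a finite linear system for the coefficients of $R$.
It has exactly one solution, by uniqueness in (\ref{eqP}) and (\ref{eqD}). We
treat three cases.

\medskip\noindent\emph{Case 1: $S$ and $G$ are rational, or $A$ and $Y$ are
rational.} In the first situation $F=gA(B)$ is meromorphic on $\Delta_-$, and we
take $M_+=I$. In the second, $F=yS(\tilde B)$ is meromorphic on $\Delta_+$, and we
take $M_-=I$.

\medskip\noindent\emph{Case 2: $S$ and $Y$ are rational, or $A$ and $G$ are
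rational.} Now $B$, respectively $\tilde B$, is rational in $z$. Clearing its
denominator gives a polynomial matrix $K(z)$, say of size $n$ and degree $d$. Let
$\mathcal W$ be the Banach algebra of absolutely convergent Laurent series on a
thin annulus about $|z|=\theta$. Let
$\mathcal A=\mathcal W[\xi]/(\det(\xi-K))$, a commutative Banach algebra with
$\mathcal W$-basis $1,\xi,\dots,\xi^{n-1}$. The scalar function $\log(1-gA(t))$,
respectively $\log(1-yS(t))$, is holomorphic near the spectrum of $B$,
respectively $\tilde B$. Hermite interpolation at the eigenvalues therefore gives
$L\in\mathcal A$ with $L(K)=\log(I-F)$.

Let $\pi$ keep the terms $z^e\xi^i$ with $-nd\le e<0$. On the finite-dimensional
space $\pi\mathcal A$, the map $\varepsilon\mapsto\pi\log(1+\varepsilon)$ has the
identity as its derivative at $0$. For every large integer $r$ there is thus a
small $\varepsilon\in\pi\mathcal A$ with $r\pi\log(1+\varepsilon)=\pi L$. Then
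\[
L-r\log(1+\varepsilon)=L_++L_-,
\]
where $L_+$ contains only exponents $e\ge0$ and $L_-$ only exponents $e<-nd$.
Both parts are given by Cauchy integrals, and $L_\pm(K)$ is holomorphic on
$\Delta_\pm$. All these matrices commute, so we may take
\begin{equation}\label{comm}
M_+=(I+\varepsilon(K))^r\,e^{L_+(K)},\qquad M_-=e^{L_-(K)} .
\end{equation}
The use of a rational factor to correct the logarithm follows \cite{Dan}.

\medskip\noindent\emph{Case 3: $S$ or $A$ is geometric.} For a scalar $f$ with
$|f|<1$ on the circle, put $f_+=\exp[\log(1-f)]_+$ and $f_-=(1-f)/f_+$. If $S$ is
geometric with parameter $\mu$, then $B=1-\mu+\mu y$ on the line $\V$, and
\begin{equation}\label{geoS}
P=S(w)/f_+,\qquad f=gA(1-\mu+\mu y).
\end{equation}
If $A$ is geometric with parameter $\lambda$, put $\chi=wA(1/w)$ and
$\phi=1-\lambda+\lambda g$. Then $\tilde B1=g\chi$ and $\tilde B\chi=\phi\chi$.
Substitution in (\ref{eqD}) verifies that
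\begin{equation}\label{geoA}
D=1+\frac{\chi}{f_+}\Bigl[\frac{gf}{\phi f_-}\Bigr]_+,\qquad f=yS(\phi).
\end{equation}

In all three cases we now know $P$, directly or from (\ref{PD}). We then obtain
$Q$ from (\ref{dual}) and $W$ from (\ref{wait}). If $X$ or $Y$ is geometric, the
dual queue falls under Case 3, and (\ref{dual}) again gives $Q$ and $W$.

In Cases 1--3 the formulas show that $U$ and $Q$ are of closed form whenever the
four pgfs are. It remains to examine (\ref{wait}), and for this we let the four
pgfs be algebraic. The integrand is then a finite sum of terms
$e(w)f(z)\kappa(z,w)$, where $e$ is algebraic, $f$ is of closed form, and
$1/\kappa$ is $1-yS(w)$ or $(1-yS(w))(1-gA(1/w))$. Take a basis $(\varphi_l)$ of
$\C(z,g,y)$ over $\C(z)$. Then $\kappa=\sum_l\varphi_l(z)\kappa_l(z,w)$, where
each $\kappa_l$ is rational in $z$ with coefficients algebraic in $w$. Fix a
generic $w$ near $\tau$, and move the circle slightly so that it avoids all
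poles. Partial fractions in $z$ turn the integral into a finite sum with algebraic
coefficients. Its terms are constants, and Cauchy integrals of $f\varphi_l$ or
their derivatives evaluated at algebraic functions of $w$. So $W$ is of closed
form. We have proved the following.

\begin{theorem}\label{pos}
Suppose that one of the four distributions is geometric, or that one of $A,S$ and
one of $G,Y$ are rational. Then $Q$ and $W$ are given by
\eqref{dual}, \eqref{PD}, \eqref{wait} and \eqref{sol}--\eqref{geoA}, applied to
the queue or to its dual. If the four pgfs are algebraic, then $Q$ and $W$ are of
closed form.
\end{theorem}

\subsection{A property of closed-form functions}

A group \emph{satisfies a law} if some non-trivial word of a free group takes
only the value $1$ on it. This property passes to subgroups and quotients. It
also passes to extensions, and hence to finite products: substitute copies of the
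law of the quotient, in disjoint variables, into the law of the normal subgroup.

The \emph{branches} of an analytic function at a point are the germs obtained
there by continuation. They are countable in number, by the Poincar\'e--Volterra
theorem. Call the function \emph{tame} if there is a countable set $\Sigma$ such
that
\begin{itemize}\itemsep0pt
\item every branch continues along every path in $\C\setminus\Sigma$, and
\item the group of permutations of the branches induced by loops in
$\C\setminus\Sigma$ satisfies a law.
\end{itemize}
A path can be moved off a countable set without changing the result of
continuation. Thus $\Sigma$ may be enlarged, and the base point is immaterial.
The next lemma adapts the stability theorems of \cite{Kho} so as to include
Cauchy integrals.

\begin{lemma}\label{tame}
The operations {\rm(C1)--(C5)} preserve tameness. In particular, every function
of closed form is tame.
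\end{lemma}
\begin{proof}
Let $f$ result from one operation on tame functions. Take the union of their
exceptional sets. Add the zeros of all branches of the denominator in (C1), and
the end points of $\gamma$ in (C5). In (C4) use the monic minimal polynomial, and
add the zeros of all branches of its discriminant. For a composition
$f_1\circ f_2$ with $f_2$ non-constant, add the points where a branch of $f_2$
takes a value in the exceptional set of $f_1$. The resulting set $\Sigma$ is
countable, and $f$ continues along all paths avoiding it. In (C5) this holds
because $f$ is single-valued off $\gamma$, and crossing $\gamma$ adds $\pm2\pi i$
times the density.

By the remark on extensions, it suffices to find a law for the loops that fix all
branches of the given functions (of $f_2$ only, for a composition). In (C1) and
in differentiation these loops act trivially. In (C4), for degree $n$, their
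$n!$th powers act trivially. In integration and in (C5), any two branches of $f$
differ by a germ that these loops fix, namely a constant or a combination of
branches of the density. So the loops act by translations and commute. For a
composition, each branch of $f_2$ maps these loops homomorphically to loops
avoiding the exceptional set of $f_1$, so the law of $f_1$ applies.
\end{proof}

We use two facts about matrix groups over an algebraically closed field of
characteristic $0$. A group is \emph{virtually solvable} if it has a solvable
subgroup of finite index.
\begin{itemize}\itemsep0pt
\item[(T1)] A finitely generated matrix group is virtually solvable or contains a
non-abelian free group \cite{Tits}. So if it satisfies a law, it is virtually
solvable.
\item[(T2)] There is an integer $J=J(m)$ such that every virtually solvable group
of matrices of size at most $m$ has a triangularizable subgroup of index at most
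$J$ (Jordan, Mal'cev, Platonov; see \cite[Chapters 3 and 10]{Weh}).
\end{itemize}

\subsection{Steady-state distributions in the unsolvable cases}\label{unsolv}

In this subsection we assume
\begin{itemize}
\item[(H)] $A$ and $S$ have finite orders $k\ge2$ and $m\ge2$, and no integer
greater than $1$ divides all possible values of both times.
\end{itemize}
We also assume one of the following conditions on the batches.
\begin{itemize}
\item[(a)] $G$ and $Y$ are of closed form, and each continues meromorphically
along every path in $\C$ that avoids a certain finite subset of $|z|>1$. Further,
$Y$ has more than $k$ branches and $G$ has more than $mJ^k$ branches.
\item[(b)] $X-1$ and $Y-1$ are negative binomial,
\[
G(z)=z\Bigl(\frac{1-p}{1-pz}\Bigr)^{\alpha},\qquad
Y(z)=z\Bigl(\frac{1-q}{1-qz}\Bigr)^{\beta},\qquad 0<p,q<1,
\]
where the shapes $\alpha>0$ and $\beta>1$ are rational numbers whose reduced
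denominators exceed $\max(k,m)$.
\end{itemize}
Take $\theta$ so near $1$ that the branch points of $G$ lie outside $\Delta_+$. We
use (\ref{WH}) in the form
\begin{equation}\label{MP}
M(g,y)P=\Psi,\qquad M(g,y)=I-gA(T+y\,uv).
\end{equation}
The matrix $M$ is rational in $g$ and $y$, and $M(g,y)$ is invertible on the
circle. Put
\[
u(t)=(t-T)^{-1}u,\qquad v(t)=v(t-T)^{-1},\qquad \sigma(t)=v(t)u=S(1/t).
\]
The resolvent identity and the Sherman--Morrison formula give
\begin{equation}\label{res}
v(t)u(s)=\frac{\sigma(s)-\sigma(t)}{t-s},\qquad
(t-T-y\,uv)^{-1}=(t-T)^{-1}+\frac{y\,u(t)v(t)}{1-y\sigma(t)} .
\end{equation}

\medskip\noindent\textbf{Step 1. The variable $t$ is a rational function of
$A(t)$ and $\sigma(t)$.}
By L\"uroth's theorem, $\C(A,\sigma)=\C(\psi)$ for some rational function $\psi$.
If $\psi(t)=\psi(1)$, then $A(t)=\sigma(t)=1$. Now $|A(t)|<1$ for $|t|<1$, and
$|\sigma(t)|<1$ for $1<|t|\le\infty$. So $|t|=1$, and then $t^n=1$ for every
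possible value $n$ of either time. By (H), $t=1$. This point is simple because
$A'(1)\neq0$. Hence $\psi$ has degree $1$.

\medskip\noindent\textbf{Step 2. Continuation of $P$.}
Fix a generic base point on the circle, and let $\Omega$ be an algebraic closure
of the field of meromorphic germs there. From now on we extend the scalars of
$\V$ to $\Omega$. Choose distinct branches $y=y_0,\dots,y_k$ and
$g=g_0,\dots,g_n$, where $n=mJ^k$ in case (a) and $n=m$ in case (b).

Call a loop \emph{inner} if it lies in $\Delta_+$, and \emph{outer} if it lies in
$\Delta_-$. Inner loops fix $P$ and every branch of $g$. Outer loops fix $\Psi$
and every branch of $y$. Consequently every $g_i$ is reached from $g_0$ by an
outer loop, and every $y_j$ from $y_0$ by an inner loop. In particular
$M_{ij}=M(g_i,y_j)$ is a continuation of $M_{00}$, and so is invertible. Define
\begin{equation}\label{cross}
C_{ij}=M_{0j}^{-1}M_{ij}M_{i0}^{-1}M_{00}.
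\end{equation}
Let an outer loop $\gamma$ take $g_0$ to $g_i$, and let an inner loop $\delta$
take $y_0$ to $y_j$. Their inverses take $g_0$ and $y_0$ to some branches $g_a$
and $y_b$. Run along $\gamma^{-1},\delta^{-1},\gamma,\delta$ in turn, writing
$P=M_{00}^{-1}\Psi$ on the outer loops. This gives
\[
P\ \longmapsto\ M_{a0}^{-1}M_{00}P\ \longmapsto\ M_{ab}^{-1}M_{0b}P
\ \longmapsto\ M_{0b}^{-1}M_{ib}M_{i0}^{-1}M_{00}P\ \longmapsto\ C_{ij}^{-1}P .
\]
The whole loop fixes all branches of $g$ and $y$. Its inverse $h_{ij}$ therefore
takes $P$ to $C_{ij}P$, and any word in the loops $h_{ij}$ multiplies $P$ by the
same word in the matrices $C_{ij}$. The loops can be chosen to avoid any given
countable set. Let $H$ be the group generated by the $C_{ij}$.

\medskip\noindent\textbf{Step 3. The span of the matrices $C_{ij}-I$.}
Since $g_0,y_0\notin\C$, the equation $g_0A(t)=1$ has $k$ distinct roots
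$t_1,\dots,t_k$ in $\Omega\setminus\C$, and $y_0\sigma(s)=1$ has $m$ distinct
roots $s_1,\dots,s_m$ in $\Omega\setminus\C$. By Step 1, the $\sigma(t_r)$ are
distinct and so are the $A(s_l)$. The $s_l$ are the eigenvalues of $T+y_0uv$,
with right and left eigenvectors $u(s_l)$ and $v(s_l)$. The corresponding spectral
projection $\Pi_l$ is a non-zero multiple of $u(s_l)v(s_l)$. Invertibility of the
$M_{ij}$ gives $y_j\sigma(t_r)\ne1$ and $g_iA(s_l)\neq1$.

Let $Z$ be the span of $u(t_1),\dots,u(t_k)$. Then $\dim Z\ge2$. Indeed,
$u(t_1)=c\,u(t_2)$ would give $(t_2-T)u=c(t_1-T)u$. Since $t_1\ne t_2$, this makes
$u$ an eigenvector of $T$, and so $m=1$.

\begin{lemma}\label{span}
Every $C_{ij}-I$ has its range in $Z$. The matrices $C_{ij}-I$ with $1\le i\le m$
and $1\le j\le k$ span the space of all linear maps $\V\to Z$.
\end{lemma}
\begin{proof}
We have $M_{0j}^{-1}M_{ij}=(g_i/g_0)I+(1-g_i/g_0)M_{0j}^{-1}$. Subtract the case
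$j=0$ and multiply on the right by $M_{i0}^{-1}M_{00}$. The indices separate:
\begin{equation}\label{sep}
C_{ij}-I=(1-g_i/g_0)\,\bigl(M_{0j}^{-1}-M_{00}^{-1}\bigr)\,
\bigl(M_{i0}^{-1}M_{00}\bigr).
\end{equation}
Write $(1-g_0A(t))^{-1}=c_0+\sum_{r=1}^k c_r/(t_r-t)$, where $c_1,\dots,c_k\neq0$.
By (\ref{res}) and the spectral decomposition,
\[
M_{0j}^{-1}-M_{00}^{-1}=\sum_{r=1}^k
\frac{(y_j-y_0)\,c_r\,u(t_r)v(t_r)}{(1-y_j\sigma(t_r))(1-y_0\sigma(t_r))},
\qquad
M_{i0}^{-1}M_{00}=\sum_{l=1}^m\frac{1-g_0A(s_l)}{1-g_iA(s_l)}\,\Pi_l .
\]
This proves the first assertion. The Cauchy matrices
\begin{equation}\label{cauchy}
\Bigl(\frac1{1-y_j\sigma(t_r)}\Bigr)_{j,r=1}^k,\qquad
\Bigl(\frac1{1-g_iA(s_l)}\Bigr)_{i,l=1}^m
\end{equation}
are non-singular, because each of the four lists of parameters has distinct
entries. So the span of the matrices (\ref{sep}) contains every product
$u(t_r)v(t_r)u(s_l)v(s_l)$. By (\ref{res}), the scalar $v(t_r)u(s_l)$ is non-zero,
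since $\sigma(s_l)=1/y_0\neq\sigma(t_r)$. Thus the span contains every
$u(t_r)v(s_l)$. The $v(s_l)$ form a basis of the dual of $\V$, and the lemma
follows.
\end{proof}

Hence $H$ preserves $Z$, and for every vector $x\ne0$ the vectors $(C_{ij}-I)x$
span $Z$. In particular, the $C_{ij}$ with $i\le m$ have no common eigenvector.
The same reasoning applies to any $m+1$ distinct branches of $g$, with any one of
them in the role of $g_0$.

\medskip\noindent\textbf{Step 4. The group $H|_Z$ is not virtually solvable.}
Suppose that it is. By (T2), some line $\ell\subset Z$ has an $H$-orbit of at most
$J$ lines.

In case (a), the list $(C_{i1}\ell,\dots,C_{ik}\ell)$ takes at most $J^k$ values as
$i$ runs through $0,\dots,mJ^k$. So it is the same for some $m+1$ indices. Fix one
of them, $a$, and put $\Gamma=M_{a0}^{-1}M_{00}$. For each of the others, $i$, and
for every $j$, the matrix
\[
\Gamma C_{aj}^{-1}C_{ij}\Gamma^{-1}=M_{aj}^{-1}M_{ij}M_{i0}^{-1}M_{a0}
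\]
fixes the line $\Gamma\ell$. These are the matrices (\ref{cross}) based at $g_a$,
which contradicts Step 3.

In case (b), continue all germs along one path in $\Delta_+$ towards $z=0$. There
$g_i=O(z)$ and $y_j=O(z^{\beta-1})\to0$. The spectrum of $T$ lies inside the unit
circle, so $A(T+y_juv)$ stays bounded. Therefore
\begin{equation}\label{near}
M_{ij}=I+O(z),\qquad C=I+O(z)\quad\text{for all }C\in H .
\end{equation}
The eigenvalues of $C_{ij}$ tend to $1$, so no ratio of two distinct ones is a root
of unity. It follows that $C_{ij}$ is a polynomial in $C_{ij}^{J!}$ over $\Omega$.
This power fixes $\ell$, so every $C_{ij}$ fixes $\ell$. This again contradicts
Step 3.

\medskip\noindent\textbf{Step 5. Some coordinate of $P$ is not tame. In case (b),
some coordinate is not differentially algebraic.}
Suppose that all coordinates are tame. Then they obey a common law. By Step 2,
every value $C$ of this word on $H$ satisfies $CP=P$. The set of values is closed
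under conjugation, so $C$ fixes every vector of the orbit $HP$. Since $P\neq0$, the
span of this orbit contains $Z$. Thus $H|_Z$ satisfies the law, contrary to (T1)
and Step 4.

Now consider case (b). Near $z=0$ the vector $P$ is a power series, and the
matrices of $H$ are Puiseux series. By Step 4, for every $\nu$ the $\nu$th derived
subgroup of $H$ contains an element $C_\nu$ that acts non-trivially on $Z$. By
(\ref{near}), $C_\nu=I+O(z^{2^\nu})$. The space $Z$ lies in the span of the
finitely many vectors $P$ and $C_{ij}P$, and $C_\nu$ must move one of them. After
passing to a subsequence, we obtain branches $f$ and $f_\nu\neq f$ of one
coordinate of $P$ such that the order $e_\nu$ of $\eta_\nu=f_\nu-f$ at $0$ tends to
infinity.

We finish with an argument going back to Hurwitz \cite{Hur}. Suppose that
$\mathcal E(z,f,\dots,f^{(r)})=0$, with $r$ least and then with least degree in
$f^{(r)}$. Then $\partial\mathcal E/\partial f^{(r)}$ does not vanish at $f$. Every
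branch satisfies the same equation, so Taylor's formula gives
\[
\sum_{l=0}^r a_l(z)\,z^l\eta_\nu^{(l)}=O(z^{2e_\nu-c}).
\]
Here the Puiseux series $a_l$ are not all zero, and neither they nor $c$ depend on
$\nu$. Let $a$ be the least order of the $a_l$. The coefficient of $z^{a+e_\nu}$ on
the left is the leading coefficient of $\eta_\nu$ times a fixed non-zero polynomial
in $e_\nu$. For large $\nu$ it is non-zero, while $a+e_\nu<2e_\nu-c$. This is a
contradiction.

\medskip\noindent\textbf{Step 6. Passage from $P$ to the observed distributions.}
Let $\F$ be the class of tame functions or, in case (b), alternatively the class
of differentially algebraic functions. Either class is closed under field
operations, continuation and algebraic substitution. It contains every function
algebraic over $\C(z,g_0,\dots,g_n,y_0,\dots,y_k)$. We show that if $Q$ or $\bar Q$
belongs to $\F$, or if $W$ does in case (b), then so do all coordinates of $P$. By
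Step 5, this is impossible.

By (\ref{eval}), $Q$ is a constant multiple of $v(1)M_{00}^{-1}\Psi$. Outer loops
turn this function into
\[
\sum_{l=1}^m\frac{v(1)\Pi_l\Psi}{1-g_iA(s_l)},\qquad 1\le i\le m .
\]
By (\ref{arb}), $\bar Q$ is a constant multiple of
$g\,v(1)\bar A(B)M_{00}^{-1}\Psi$ plus a function holomorphic on $\Delta_-$. Its
changes along the same loops are constant multiples of
\[
(g_i-g_0)\sum_{l=1}^m
\frac{\bar A(s_l)\,v(1)\Pi_l\Psi}{(1-g_0A(s_l))(1-g_iA(s_l))},\qquad 1\le i\le m .
\]
If $Q$ or $\bar Q$ is in $\F$, inversion of the second matrix in (\ref{cauchy})
shows that every $v(1)\Pi_l\Psi$ is in $\F$. Since $v(1)u(s_l)\neq0$ by
(\ref{res}), the coordinates of every $\Pi_l\Psi$ are in $\F$. Hence so are those of
$\Psi$ and of $P$.

Finally, let $W\in\F$ in case (b). In (\ref{wait}) write
$P(z,w)=v(1/w)M(g,y)^{-1}\Psi$. The vector $(1-g)M(g,y)^{-1}\Psi$ is meromorphic,
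with finitely many poles, on $\Delta_-$ slit along $[1/p,\infty]$. Move the contour
to a thin loop about this slit on the Riemann sphere. The residues collected are
rational in $w$. The function $y$ maps a neighbourhood of the slit conformally onto
a neighbourhood of $[0,Y(p)]$. So, apart from rational factors in $w$, the remaining
integral is a Cauchy integral in the variable $y$, evaluated at $1/S(w)$.

Let $w_*>1$ be the least positive solution of $S(w)=1/Y(p)$. As $S'(w_*)>0$, the
function $W$ continues meromorphically through $|w|<w_*$ to both sides of a short
real interval beyond $w_*$. On that interval, $yS(w)=1$ defines a point $z$ of the
slit as an algebraic function of $w$, and $s=1/w$ is an eigenvalue of $B$. By the
Plemelj formula, the two branches of $W$ differ by a non-zero algebraic multiple of
\[
\Bigl(\frac{1-g_+}{1-g_+A(s)}-\frac{1-g_-}{1-g_-A(s)}\Bigr)\,v(s)\Psi ,
\]
where $g_\pm$ are the values of $g$ on the two sides of the slit. The bracket is not
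zero, since $g_+\neq g_-$ and $A(s)\neq1$. So $v(s)\Psi\in\F$.

Continue this function to the base point within $\Delta_-$. As
$v(s)\Psi=(1-gA(s))v(s)P$, we get $v(s)P\in\F$ for one root $s$ of
$y_0\sigma(s)=1$. Inner loops fix $P$, and $y$ has more than $m$ branches. So
$v(s)P\in\F$ for $m$ distinct algebraic functions $s$. The corresponding
functionals $v(s)$ are independent, because for $x\neq0$ the function $v(t)x$ is a
non-zero polynomial of degree less than $m$ divided by $\det(t-T)$. Hence all
coordinates of $P$ are in $\F$.

Together with Lemma \ref{tame}, this proves the following theorem. Its last
sentence follows from (\ref{dual}).

\begin{theorem}\label{neg}
Assume {\rm(H)}. Under {\rm(a)}, neither $Q$ nor $\bar Q$ is of closed form. Under
{\rm(b)}, none of $Q$, $\bar Q$ and $W$ is of closed form, and none of them is
differentially algebraic. If the dual queue satisfies {\rm(H)} and {\rm(b)}, then
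$Q$ and $W$ are neither of closed form nor differentially algebraic.
\end{theorem}

\noindent\textbf{Example:} Let each inter-arrival time and each service time be one
or two slots, with
\begin{equation}\label{ex}
A(z)=\frac{z+3z^2}4,\qquad S(z)=\frac{3z+z^2}4,\qquad G(z)=Y(z)=z(2-z)^{-4/3}.
\end{equation}
Here $\rho=5/7$ and $k=m=2$, and both shapes have denominator $3$. So (H) and (b)
hold. In the dual queue, every arriving batch and every capacity is one or two
customers. Theorem \ref{neg} applies to both queues.

\subsection{Classification}

For $n_A,n_X,n_S,n_Y\in\{1,2,\dots,\infty\}$, let $\mathcal Q(n_A,n_X,n_S,n_Y)$ be
the family of queues of section \ref{model} whose four pgfs are algebraic and have
orders at most these numbers. Theorem \ref{pos} covers the whole family if
\begin{equation}\label{crit}
\min(n_A,n_X,n_S,n_Y)=1,\quad\text{or}\quad
\min(n_A,n_S)<\infty\ \text{ and }\ \min(n_X,n_Y)<\infty .
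\end{equation}
If (\ref{crit}) fails, all four bounds are at least $2$, and either
$n_X=n_Y=\infty$ or $n_A=n_S=\infty$. The family then contains the queue (\ref{ex})
or its dual. We have reached the main result.

\begin{theorem}\label{class}
If \eqref{crit} holds, then $Q$ and $W$ are of closed form for every queue in
$\mathcal Q(n_A,n_X,n_S,n_Y)$. If \eqref{crit} fails, the family contains a queue
for which $Q$ and $W$ are neither of closed form nor differentially algebraic.
\end{theorem}

\section{Special Cases}\label{special}

\begin{itemize}
\item \emph{The $GI^X/Geo^Y/1$ queue.} By (\ref{geoS}), $Q(z)=f_+(1)/f_+(z)$. Let
the largest batch size be $b$, and let $\mu<1$. Then $1-f$ has a pole of order $b$
at infinity and winding number $0$ on the circle. So it has $b$ zeros
$1/r_1,\dots,1/r_b$ in $\Delta_-$, and
\begin{equation}\label{prod}
Q(z)=\prod_{j=1}^b\frac{1-r_j}{1-r_jz}.
\end{equation}
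The $r_j$ are the characteristic roots of \cite{GBM}. When they are distinct,
partial fractions give the geometric sum found there.

\item \emph{Fixed batch size $b$ and fixed capacity $c$.} The pgf $Q$ is of closed
form for all admissible algebraic $A$ and $S$ if and only if $b$ divides $c$ or $c$
divides $b$. The same holds for $W$. To see this, count customers in groups of
$\gcd(b,c)$, which reduces the question to coprime $b$ and $c$. If one of them is
$1$, Theorem \ref{pos} applies. Otherwise the dual queue satisfies (H). It satisfies
(b) when both times are shifted negative binomial with shape $1+1/(b+c)$, and their
means can be chosen to make $\rho<1$.

\item \emph{Logarithmic and negative binomial batches.} Let each of $X$ and $Y$ be
logarithmic, or shifted negative binomial with irrational shape. These pgfs have
infinitely many branches, so (a) holds for all $k$ and $m$. Let $A$ and $S$ be any
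rational pgfs, for instance of phase type, with no common period. By Case 3 and
Theorem \ref{neg}, $Q$ is of closed form if and only if $A$ or $S$ is geometric.
Here the criterion decides each individual queue.
\end{itemize}

\section{Results of continuous-time $GI^X/G^Y/1$ queue}\label{ctime}

Now let $A$ and $S$ be positive real random variables, with the other assumptions
unchanged. An impossibility statement need not survive a limit, so we adapt the
proof of section \ref{unsolv} directly.

First let the Laplace--Stieltjes transforms of $A$ and $S$ be rational, of degrees
$k,m\ge2$. Let $u$ be the service-time density and $\V$ the $m$-dimensional span of
its derivatives. Put $Tf=f'$ and $vf=f(0)$. In time $x$, the density of the
remaining service time evolves by $e^{xB}$, where $B=T+y\,uv$. In the norm with
weight $\tau^r$ on the remaining time $r$, we have $\|e^{xB}\|\le\tau^{-x}$. Hence
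(\ref{eqP}), (\ref{arb}) and (\ref{MP}) hold, with $A(t)$, $\sigma(t)$ and
$\bar A(t)$ replaced by
\[
\E e^{tA},\qquad \E e^{-tS},\qquad (\E e^{tA}-1)/t ,
\]
and with the total mass $v(0)$ in place of $v(1)$. In Step 1 the point $1$ and the
unit circle become the point $0$ and the imaginary axis. No condition on periods is
needed, since the times have densities. In Step 4 the spectrum of $T$ lies in the
open left half-plane, where $\E e^{tA}$ has no poles. The remaining arguments for
$Q$ and $\bar Q$ are unchanged.

Secondly, let $G$ and $Y$ be rational and let $A$ and $S$ have gamma distributions.
Relations (\ref{close}) and (\ref{NW}) still hold. So the waiting time is the
pre-arrival content of a dual discrete-time queue whose batches are real numbers.
Equation (\ref{eqP}) holds for that queue if we replace $z^N$ by $e^{\omega N}$ and
let $[\,\cdot\,]_+$ restrict a measure to $(0,\infty)$. In (\ref{MP}) we then have
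\[
g=\E e^{\omega S}=(1-\omega/\mu)^{-\alpha},\qquad
y=\E e^{-\omega A}=(1+\omega/\lambda)^{-\beta},
\]
and $\Delta_\pm$ are the half-planes bounded by
$\operatorname{Re}\omega=\log\theta$. This line separates the two finite branch
points, so Steps 1--3 apply. All branches of $g$ and $y$ tend to $0$ as
$\omega\to\infty$. Thus $C_{ij}\to I$, which is all that Step 4 uses in case (b).
The first part of Step 5 and the argument for $Q$ in Step 6 complete the proof of
part (ii) below.

\begin{theorem}\label{cont}
{\rm(i)} Let $A$ and $S$ have rational Laplace--Stieltjes transforms of degrees
$k,m\ge2$. Under {\rm(a)} or {\rm(b)}, neither $Q$ nor $\bar Q$ is of closed form.
Under {\rm(b)}, neither is differentially algebraic.

{\rm(ii)} Let $G$ and $Y$ have finite orders at least $2$, and let no integer greater
than $1$ divide all possible values of both $X$ and $Y$. Let $A$ and $S$ be gamma
distributed, with rational shapes whose reduced denominators exceed both orders. Then
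the Laplace--Stieltjes transform of the wait of the oldest customer at a service
initiation is not of closed form.
\end{theorem}

For instance, with shifted negative binomial batches of shape $4/3$, the
$E_2^X/E_2^Y/1$ queue has no closed-form queue-length pgf.

\section{Numerical Results}\label{num}

As a check on the formulation, take the example of \cite{GBM}, whose roots are
$0.603819$ and $-0.183817\pm0.263763i$. Formula (\ref{prod}) becomes
\[
Q(z)\approx\frac{0.58278}{1-0.23619z-0.11862z^2-0.06241z^3}.
\]
Its first four coefficients are $0.5828$, $0.1376$, $0.1016$ and $0.0767$, in
agreement with the values reported there.

Table \ref{tab} lists four small queues covered by Theorem \ref{neg}. The second row
is dual to the first, and the fourth to the third. In the third row both times are
constant, and the matrix in (\ref{MP}) is just
\[
M(g,y)=\begin{pmatrix}1&-gy\\-gy^2&1\end{pmatrix}.
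\]

\begin{table}[h]
\centering
\caption{Queues for which $Q$ and $W$ are neither of closed form nor differentially
algebraic}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
$A(z)$&$G(z)$&$S(z)$&$Y(z)$&$\rho$\\
\midrule
$(z+3z^2)/4$&$z(2-z)^{-4/3}$&$(3z+z^2)/4$&$z(2-z)^{-4/3}$&$5/7$\\
$z(2-z)^{-4/3}$&$(3z+z^2)/4$&$z(2-z)^{-4/3}$&$(z+3z^2)/4$&$5/7$\\
$z^3$&$z(2-z)^{-5/4}$&$z^2$&$z(2-z)^{-5/4}$&$2/3$\\
$z(2-z)^{-5/4}$&$z^2$&$z(2-z)^{-5/4}$&$z^3$&$2/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Among the families of $GI^X/G^Y/1$ queues with algebraic pgfs that are defined by
bounds on the four orders, we have determined those that can be solved in closed
form. In particular, no formula built from finitely many roots, quadratures and
Cauchy integrals can cover the general bulk queue. The results do not restrict
numerical algorithms, or representations by general infinite series. They also do not
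decide every individual queue: batch pgfs with few branches, and entire pgfs such as
the Poisson, fall outside Theorem \ref{neg}. Service rules under which arrivals cannot
join a service in progress have not been considered.

\end{document}
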